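# Planar Assignment Problems with Many Indices via Iterated Contention Resolution and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the integrality gap and the approximability of the maximum planar $d$-index assignment problem, in its packing form, up to a factor $2+o(1)$ as $d\to\infty$. A randomized rounding of the linear programming relaxation has performance guarantee $(1-o(1))\ln d/d$. For every $\varepsilon>0$ and all large $d$, no rounding achieves $(2+\varepsilon)\ln d/d$, and neither does any polynomial time algorithm unless $NP\subseteq BPP$. The same bounds hold, with $k=\binom ds$ in place of $d$, when each constraint sums over $s\le d/2-\sqrt d\ln d$ indices.

## 1 Introduction

An instance of a multi-index assignment problem is an array of nonnegative weights $w_z$ indexed by the *points* $z\in[n]^d$. Fix an integer $s$ with $1\le s\le d-1$. A *direction* is a set $T\subseteq[d]$ of size $s$. The *flat* $F_T(z)$ consists of the points that agree with $z$ outside $T$. Every point lies in
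$$k=\binom ds$$
flats, and every direction has $N=n^{d-s}$ flats. A *packing* is a set with at most one point in each flat. The *$(d,s)$-assignment problem* asks for a packing of maximum weight:
$$\max\sum_{z\in[n]^d}w_zx_z,\tag{1}$$
$$\sum_{z\in F}x_z\le1\qquad\text{for every flat }F,\tag{2}$$
$$x_z\in\{0,1\}\qquad\text{for every point }z.\tag{3}$$
The linear programming relaxation has $x_z\ge0$ instead of (3). We write $OPT$ and $LP$ for the two optimal values.

The case $s=1$ is the planar $d$-index assignment problem, and the case $s=d-1$ is the axial one. Katz-Rogozhnikov and Sviridenko [15] studied the planar problem with three indices and asked for a rounding algorithm that matches the integrality gap. We study this question when the number of indices is large. We also ask whether any algorithm, based on the relaxation or not, can do substantially better.

**Problem Motivation and Applications:** For $s=1$ the packings are the partial Latin hypercubes. They model timetables with $d$ kinds of resources, any $d-1$ of which determine the last one. The case $s=d-2$ corresponds to partial systems of mutually orthogonal Latin squares. See [2] for the polyhedral study of the whole family. In general, a packing is the same as a code of minimum Hamming distance at least $s+1$, so (1)–(3) is the problem of selecting the heaviest such code from a weighted list of words.

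**Previous Work:** For $d=3$ and $s=1$, Gomes, Regis and Shmoys [10] obtained the guarantee $1-e^{-1}$, and [15] improved it to $0.669$. This problem is APX-hard [11].

For larger $d$, the best bounds we know come from treating the problem as $k$-dimensional matching. Rounding the relaxation then gives $1/(k-1)$ [7], and local search gives $3/(k+1)-\varepsilon$ for unit weights [8]. Two recent preprints [22, 23] reach $(4-o(1))/k$, the first of them for general weights, and show that this is optimal for $k$-dimensional matching under standard complexity assumptions. Earlier hardness results are due to Hazan, Safra and Schwartz [12] and to Lee, Svensson and Thiery [16].

These reductions produce axial instances, where any pattern of conflicts can be realized. In the planar problem two points conflict only if they agree in all coordinates but one. We know of no earlier hardness bound for it that grows with $d$.

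**Contention Resolution:** A contention resolution scheme starts from a random set that contains each point $z$ independently with probability $x_z$, and discards points until the set is feasible [9]. The algorithm of [15] gains by repeating its rounding on the points that are not yet blocked. We repeat about $\ln^2k$ times, select very few points each time, and raise the masses of the unblocked points in between.

This is a weighted form of the semi-random method. Our analysis adapts that of Campos, Jenssen, Michelen and Sahasrabudhe [5] for unweighted graphs with small codegrees. Reweighting that preserves expectations is a standard device, used for instance in [18]. Logarithmic gains of this kind are also known for coloring locally sparse graphs [1] and for the size of codes [14].

**Our Results:** We prove the following two theorems.

**Theorem 1** *For every $\varepsilon>0$ there is $d_0$ such that the following holds whenever $d\ge d_0$ and $1\le s\le d/2-\sqrt d\ln d$. Given a feasible solution $x$ of the relaxation, a randomized polynomial time algorithm finds a packing $I$ with*
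$$Pr(z\in I)\ge(1-\varepsilon)\frac{\ln k}{k}\,x_z\qquad\text{for every point }z.$$

**Theorem 2** *For every $\varepsilon>0$ there is $k_0$ such that the following holds for all fixed $d$ and $1\le s\le d-1$ with $k\ge k_0$, even for weights in $\{0,1\}$.*

1. *There are instances with $OPT<(2+\varepsilon)\frac{\ln k}{k}\,LP$.*
2. *Unless $NP\subseteq BPP$, no randomized polynomial time algorithm finds, on every instance, a packing of expected weight at least $(2+\varepsilon)\frac{\ln k}{k}\,OPT$.*

For the planar problem, the integrality gap therefore lies between $(1/2-o(1))d/\ln d$ and $(1+o(1))d/\ln d$. If $NP\not\subseteq BPP$, so does the best polynomial time approximation ratio. In the axial problem both quantities are linear in $d$. Theorem 2 is the main contribution. Both theorems are asymptotic, and they do not improve the known constants for $d=3$.

Section 2 proves Theorem 1. Section 3 explains the ideas behind the reduction, and Section 4 defines it. Sections 5 and 6 analyze it and prove Theorem 2. The proofs of four technical lemmas are in the Appendix.

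## 2 Basic Algorithm

In this section $s$ is in the range of Theorem 1, $d$ is large, and $o(1)$ refers to $d\to\infty$, uniformly in $s$, $n$ and $x$. Put $L=\ln k$ and $\eta=L^{-10}$. Let $B(z)$ be the set of points at Hamming distance at most $s$ from $z$. It consists of $z$ and the points that conflict with $z$. For a function $p$ on points we write $p(S)=\sum_{z\in S}p_z$.

**Lemma 1** *We have $x(B(z))\le k$ for every $z$. Moreover, there is an integer $j_0\ge0$, depending only on $d$ and $s$, such that $\binom d{j_0}=k^{o(1)}$ and:*

1. *the points within distance $j_0$ of any given point have $x$-value at most $\binom d{j_0}$ in total;*
2. *$x(B(y)\cap B(z))\le\eta k/20$ whenever $y$ and $z$ are at distance greater than $j_0$.*

**Proof.** For $j\le s$, a ball of radius $j$ is covered by $\binom dj$ flats. This gives the first assertion, and it gives item 1 once we know that $j_0\le s$.

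Suppose that $y$ and $z$ differ exactly on a set $Z$ of $j$ coordinates. A point of $B(y)\cap B(z)$ differs from $y$ or from $z$ in at least $j/2$ coordinates of $Z$. It therefore lies in $F_T(y)$ or $F_T(z)$ for some $T$ with $|T\cap Z|\ge j/2$. Put $\beta=4(s/d)(1-s/d)$. By the Chernoff bound for sampling without replacement [13], at most $k\beta^{j/2}$ directions have this property. Hence $x(B(y)\cap B(z))\le2k\beta^{j/2}$, and item 2 holds with
$$j_0=\left\lfloor\frac{2\ln(40/\eta)}{\ln(1/\beta)}\right\rfloor=O\left(\frac{\ln L}{\ln(1/\beta)}\right).$$
There are three cases.

- If $s\le\sqrt d$, then $\beta\le4/\sqrt d$, so $j_0\ln d=O(\ln L)$.
- If $\sqrt d<s\le d/4$, then $\beta\le3/4$, so $j_0\ln d=O(\ln^2d)$, while $L\ge\sqrt d$.
- If $s>d/4$, then $\ln(1/\beta)\ge(1-2s/d)^2\ge4\ln^2d/d$. So $j_0=O(d/\ln d)$ and $\ln\binom d{j_0}=o(d)$, while $L\ge d/4$.

In each case $j_0\le d/2$ and $\binom d{j_0}=k^{o(1)}<k$, which also gives $j_0<s$. □

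The algorithm maintains *masses* $p_z\ge0$. A point is *live* if its mass is positive. *Cleaning at level $A$* sets to zero, simultaneously, the mass of every live point $z$ that violates one of the conditions
$$p(B(z))\le A,\qquad p(B(y)\cap B(z))\le\eta A\quad\text{for all live }y\ne z.\tag{4}$$
After cleaning, every live point satisfies (4). Define
$$b_0=L\binom d{j_0},\qquad\lambda=\frac1{kL},\qquad J=\lfloor L(L-\ln b_0-21\ln L)\rfloor,\qquad A_j=(1+L^{-1})(1+L^{-3})^jk.$$

**Sampling.** Independently give each point $z$ mass $b_0$ with probability $x_z/b_0$, and mass $0$ otherwise. Clean at level $A_0$ and set $I=\emptyset$.

**Phase $j$, for $j=0,\dots,J-1$.**

1. Activate each live point $z$ independently with probability $1-e^{-\lambda p_z}$.
2. Add $z$ to $I$ if it is the only activated point of $B(z)$.
3. A live point $z$ *survives* if $B(z)$ contains no activated point. Give each survivor the new mass $p'_z=p_ze^{\lambda p(B(z))}$, and give all other points mass $0$.
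4. Clean at level $A_{j+1}$.

The set $I$ is a packing. Points added in the same phase do not conflict, and no point of $B(z)$ remains live after $z$ is added. The vector $x$ is used only in the sampling, so the algorithm is a contention resolution scheme.

Since $J\le L^2$, we have $A_j\le(1+3/L)k\le2k$. Hence every live point satisfies, at all times,
$$1\le p_z\le b_0e^{J(1+3/L)/L}\le e^3kL^{-21}\le\eta^2k.\tag{5}$$
The next two lemmas say that cleaning costs little. They are proved in Appendix A.

**Lemma 2** *Conditioned on being sampled, a point is removed by the first cleaning with probability $o(1)$.*

**Lemma 3** *Condition on the masses at the start of a phase and on the survival of $z$ in that phase. Then the cleaning of that phase removes $z$ with probability at most $1/k$.*

**Proof of Theorem 1.** By Lemma 2, $E\,p_z\ge(1-o(1))x_z$ before the first phase. A live point survives a phase with probability $e^{-\lambda p(B(z))}$, so step 3 preserves its expected mass. By Lemma 3, at the start of every phase
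$$E\,p_z\ge(1-o(1))(1-1/k)^Jx_z=(1-o(1))x_z.$$
Given the masses, a live point $z$ is added to $I$ in the current phase with probability
$$(e^{\lambda p_z}-1)e^{-\lambda p(B(z))}\ge\lambda p_ze^{-2/L}.$$
A point is added at most once. Therefore $Pr(z\in I)\ge(1-o(1))J\lambda x_z=(1-o(1))x_zL/k$. □

## 3 Intuition Behind the Reduction

**Why the usual gadgets are not enough.** A reduction to set packing creates one set for each satisfying assignment of each constraint, and makes inconsistent sets intersect. In a planar instance we choose only the points, and the geometry decides which of them conflict. We therefore represent each satisfying assignment by a large random packing. A random coloring of the flats, modeled on the gadget of [12], tells each packing which flats it may use. Consistent packings receive disjoint sets of flats.

**Where the constant 2 comes from.** Suppose that a solution has $\gamma N$ points and does not follow any assignment of the variables. With about $D$ candidate points in each flat, describing the solution takes about $\gamma N\ln(D/\gamma)$ units of entropy. Avoiding a collision costs about $\gamma^2/2$ in each of the $kN$ flats. For $D=k^{o(1)}$ the two quantities balance at $\gamma\approx2\ln k/k$.

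**Making it work.** This calculation treats the flats of a point as independent, which they need not be. A solution can concentrate on sub-boxes, follow different assignments in different regions, or adapt to the coloring. We reveal the solution on a vanishing fraction of the flats, after which the $k$ flats through a typical point are nearly independent. We then compare two estimates of the entropy of the instance. One comes from the process that generated it, and the other from describing the solution first. The result is one inequality, Lemma 7, that covers all these possibilities.

## 4 The Reduction

Let $G$ be a finite abelian group and $C$ a subgroup of $G^K$. An instance of Max-$C$ has disjoint sets of variables $U_1,\dots,U_K$ and a list of $m$ constraints. A constraint $c$ names one variable $u_i(c)\in U_i$ for each *position* $i\in[K]$, and requires their values to lie in a given coset of $C$. The *value* of the instance is the largest fraction of constraints satisfied by an assignment. Constraints may be repeated, which replaces weights with arbitrarily small error.

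**Theorem 3 (Chan [6])** *Let $K\ge3$, and suppose that any two coordinates of a uniformly random element of $C$ are independent and uniform in $G$. For every $\varepsilon'>0$ it is NP-hard to distinguish instances of Max-$C$ of value at least $1-\varepsilon'$ from instances of value at most $|C|/|G|^K+\varepsilon'$.*

Fix $0<\varepsilon<1/10$. Let $R$ be a power of two with $(\varepsilon R)^{\varepsilon/2}\ge4$, and let $G$ be the additive group of the field $\mathbb F_R$. Assume that $k$ is large in terms of $\varepsilon$. Put $L=\ln k$ and $K=\lceil L^2\rceil$.

Take the least $h$ for which $\mathbb F_R^h$ contains $K$ pairwise linearly independent vectors $g_1,\dots,g_K$. Then $R^{h-2}<K$. The subgroup
$$C=\{(\langle y,g_i\rangle)_{i\le K}:y\in\mathbb F_R^h\}$$
satisfies the hypothesis of Theorem 3, and its size $D=|C|$ is at most $R^2K$. So it is NP-hard to distinguish *yes-instances*, of value at least $1-\varepsilon$, from *no-instances*, of value at most $2DR^{-K}$.

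Next choose $\delta>0$ small in terms of $\varepsilon$ and $k$, and then $n_0$ large in terms of all these. Given an instance with $m$ constraints, put
$$n=n_0m^{100k},\qquad M=N/m,\qquad\Delta=n^s/m^{k-1}.$$
In Sections 4 and 5, $o(1)$ refers to $n_0\to\infty$, uniformly over the instances of Max-$C$. The constants in $O(\cdot)$ depend only on $\varepsilon$ and $k$.

A *configuration* is a pair $v=(c,\alpha)$, where $c$ is a constraint and $\alpha\in G^K$ satisfies it. There are $mD$ configurations. Assign a position $i(T)$ to each direction $T$, so that each position receives at least one and at most $2k/K$ directions.

**Coloring the flats.** Each flat $F$ independently receives a random color $\chi(F)=(u,(c_a)_{a\in G})$. If $F$ has direction $T$ and $i=i(T)$, the color is chosen as follows.

- The variable $u$ is $u_i(c)$ for a uniformly random constraint $c$.
- For each $a\in G$ independently, $c_a$ is uniform among the constraints containing $u$.

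We call $\alpha_i$ the *label* of the configuration $v=(c,\alpha)$ at $F$. We say that $F$ is *open* to $v$ if $c_{\alpha_i}=c$. For given $F$ and $v$ this has probability exactly $1/m$. Every flat is open to exactly $D$ configurations, $D/R$ for each label.

Let $\mathcal H_v$ be the following $k$-uniform hypergraph. Its vertices are the flats open to $v$. Its edges are the points all of whose flats are open to $v$, where we identify a point with its set of $k$ flats. Matchings in $\mathcal H_v$ are packings.

**Choosing the points.** The *greedy process* on a hypergraph gives each edge an independent exponential clock of mean $\Delta$. It examines the edges whose clocks ring before time $\tau$, in the order of ringing, and accepts an edge if it is disjoint from those already accepted. Entropy, denoted by $H$, is taken with natural logarithms.

**Lemma 4** *For all $k\ge3$ and $\delta>0$ there are $\delta',\tau>0$ with the following property. Suppose a $k$-uniform hypergraph has $(1\pm\delta')kM$ vertices, all degrees are $(1\pm\delta')\Delta$, and any two vertices lie in at most $\delta'\Delta$ common edges. Then the matching $X$ produced by the greedy process satisfies*
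$$E|X|\ge(1-\delta)M,\qquad H(X)\ge E|X|\ln\Delta-(k-1+\delta)M.$$

The proof is in Appendix B.

With probability $1-o(1)$, all the hypergraphs $\mathcal H_v$ satisfy the hypothesis of Lemma 4. Indeed, the number of vertices is binomial with mean $kM$, and two flats share at most $n^{s-1}=o(\Delta)$ points. The degree of an open flat $F$ has mean $\Delta$. Recoloring another flat $F'$ changes it by at most $|F\cap F'|$, and $\sum_{F'\ne F}|F\cap F'|^2\le kn^{2s-1}$. By the bounded differences inequality, a deviation of $\delta'\Delta$ has probability at most $2\exp(-2\delta'^2n/(km^{2k}))$. A union bound over $F$ and $v$ finishes the argument.

If the hypothesis fails for some $v$, set all $X_v=\emptyset$. Otherwise run the greedy process independently on each $\mathcal H_v$ to obtain a packing $X_v$. Then
$$E|X_v|\ge(1-2\delta)M\qquad\text{for every }v.\tag{6}$$
The assignment instance has weight $1$ on $\bigcup_vX_v$ and weight $0$ elsewhere. It can be sampled in time polynomial in $m$, up to an exponentially small error from finite precision.

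## 5 Estimating the Entropy

Write $X=(X_v)_v$. Let $I$ be a largest packing in $\bigcup_vX_v$, chosen by a fixed rule. Partition it, again by a fixed rule, into sets $I_v\subseteq X_v$. If $F$ is open to $v$, the *status* of $v$ at $F$ is

- $1$ if $F$ contains a point of $I_v$;
- $0$ if $F$ contains a point of $X_v\setminus I_v$;
- $*$ otherwise.

At most one configuration has status $1$ at any flat. The *state* $\xi(F)$ consists of $\chi(F)$ and these $D$ statuses. It takes at most $e^\ell$ values, where $\ell=R\ln m+D\ln3$. We write $\xi$ for the collection of all states.

The next lemma uses the familiar idea of removing correlations by conditioning on a random sample. See [20], and [3] for its use with hypergraphs.

**Lemma 5** *There is a fixed set of at most $dkN/\sqrt n$ flats whose list of states $W$ has the following property. Let $e_z$ be the total variation distance between the conditional law of $(\xi(F_T(z)))_T$ given $W$ and the product of its marginals. Then*
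$$n^{-d}\sum_zE\,e_z\le\sqrt{k\ell}\;n^{-1/4}.$$

**Proof.** Let $r=\lceil\sqrt n\rceil$, and let $z,z^1,\dots,z^r$ be independent uniform points, independent of $\xi$. Let $W_j$ consist of $z^1,\dots,z^j$ and the states of all flats that agree with one of these points in at least one fixed coordinate of the flat. Put
$$h_j(T)=H(\xi(F_T(z))\mid z,W_j)\in[0,\ell].$$
With $\mathbf I$ denoting mutual information, we claim that
$$\mathbf I\big(\xi(F_T(z));\,(\xi(F_{T'}(z)))_{T'\ne T}\mid z,W_j\big)\le h_j(T)-h_{j+1}(T).\tag{7}$$

Let $z'$ agree with $z$ outside $T$ and with $z^{j+1}$ on $T$. Replacing $z$ by $z'$ does not change the left side of (7), and $F_T(z')=F_T(z)$. For $T'\ne T$, the flat $F_{T'}(z')$ has a fixed coordinate in $T\setminus T'$, where it agrees with $z^{j+1}$. Thus $z'$, $W_j$ and the states of all these other flats are determined by $(z,W_{j+1})$. The entropy of $\xi(F_T(z'))$ given them is therefore at least $h_{j+1}(T)$. This proves (7).

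The relative entropy of a joint law with respect to the product of its marginals is at most the sum, over the coordinates, of the mutual information between that coordinate and the rest. Summing (7) over $T$ and $0\le j<r$, we find $j<r$ for which this relative entropy, given $(z,W_j)$, has mean at most $k\ell/r$. Fix values of $z^1,\dots,z^j$ for which the same bound holds, and apply Pinsker's and Jensen's inequalities. At most $jdkN/n$ flats are revealed. □

Fix this $W$. Our choice of $n$ gives
$$m\,H(W)\le m\ell dkN/\sqrt n=o(N).\tag{8}$$

We also need a weighted version of Luria's bound on the number of perfect matchings [17], which rests on Radhakrishnan's entropy method [19]. It is proved in Appendix C.

**Lemma 6** *Let $\mathcal G$ be a $k$-partite $k$-uniform hypergraph with $M'\ge1$ vertices in each part and positive edge weights $\omega$ of total $\omega(\mathcal G)$. Suppose that the edges containing any two given vertices have total weight at most $\Gamma$. For every random perfect matching $Y$ of $\mathcal G$ and every $\zeta>0$,*
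$$H(Y)+E\sum_{e\in Y}\ln\omega(e)\le M'\ln\left(\frac{\omega(\mathcal G)}{M'}+\frac{k^2\Gamma}\zeta\right)+M'\int_0^1\ln(t^{k-1}+\zeta)\,dt.$$

We fix $\zeta=\zeta(k,\delta)$ so that the integral is at most $-(k-1)+\delta$.

For $b\in\{0,1,*\}$ define
$$\pi_F(v,b)=Pr(F\text{ is open to }v\text{ with status }b\mid W),\qquad\pi_F(v)=\sum_b\pi_F(v,b).$$
Let $P_F$ be the conditional law of $\xi(F)$ given $W$. We compare it with a law $Q_F$ that ignores collisions. Under $Q_F$ the color has its original distribution, and then each open configuration $v$ independently receives status $b$ with probability $\pi_F(v,b)/\pi_F(v)$. If $\pi_F(v)=0$, it receives status $*$. Let
$$\Phi_F=\mathrm{KL}(P_F\,\|\,Q_F)$$
be the relative entropy, which is a function of $W$. The following lemma is the main step of the proof.

**Lemma 7** *Let $\theta(z,v)\in(0,e^K]$ be determined by $W$ for each point $z$ and configuration $v$. Let $\bar\theta$ be the average of $E\,\theta(z,v)$ over all pairs $(z,v)$. Then*
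$$\sum_FE\,\Phi_F+E\sum_v\sum_{z\in I_v}\ln\theta(z,v)\le DN\bar\theta+N/k.$$

**Proof.** Denote the second term on the left by $\Psi$, and put $S=\sum_vE|X_v|$. By (6), and because each flat is open to $D$ configurations,
$$(1-2\delta)DN\le S\le DN,\qquad\sum_{F,v}\sum_{b\in\{0,1\}}E\,\pi_F(v,b)=kS.\tag{9}$$

*Two estimates of $H(\chi,X)$.* The $X_v$ are independent given $\chi$, so Lemma 4 gives
$$H(\chi,X)\ge\sum_FH(\chi(F))+S\ln\Delta-(k-1+\delta)DN.\tag{10}$$
On the other hand, $\xi$ is a function of $(\chi,X)$ and determines $\chi$. Hence
$$H(\chi,X)\le H(W)+\sum_FH(\xi(F)\mid W)+\sum_vH(X_v\mid\xi).\tag{11}$$

*The last sum in (11).* Given $\xi$, define a hypergraph $\mathcal G_v$. Its vertices are the flats at which $v$ has status $0$ or $1$. Its edges are the points $z$ such that $v$ has one and the same status $b\in\{0,1\}$ at all $k$ flats of $z$. Then $X_v$ is a perfect matching of $\mathcal G_v$. Put $\kappa=n^{-1/(10k)}$, and give such an edge the weight
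$$\omega_v(z)=\frac{\theta(z,v)^b}{\prod_T\big(\pi_{F_T(z)}(v,b)+\kappa\big)}\le e^Kn^{1/10}.$$

Given $W$, the point $z$ is an edge with status $b$ with probability at most $\prod_T\pi_{F_T(z)}(v,b)+e_z$. By Lemma 5,
$$E\sum_v\omega_v(\mathcal G_v)\le mDn^d(1+\bar\theta+o(1)).$$

Apply Lemma 6 to $X_v$ conditionally on $\xi$, with $M'=|X_v|$ and $\Gamma=e^Kn^{s-9/10}$. Empty matchings contribute nothing. Bound the logarithm by $\ln y\le\ln y_0+y/y_0-1$ with $y_0=mn^s=m^k\Delta$, and note that $\Gamma/y_0=o(1)$. Taking expectations, summing over $v$ and using (9), we obtain
$$\sum_vH(X_v\mid\xi)+E\sum_v\sum_{z\in X_v}\ln\omega_v(z)\le S\ln\Delta+kS\ln m-(k-1)DN+DN\bar\theta+(O(\delta)+o(1))N.\tag{12}$$

Every flat at which $v$ has status $0$ or $1$ contains exactly one point of $X_v$. Therefore
$$E\sum_v\sum_{z\in X_v}\ln\omega_v(z)=\Psi-\sum_{F,v}\sum_{b\in\{0,1\}}E\big[\pi_F(v,b)\ln(\pi_F(v,b)+\kappa)\big].$$
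Deleting $\kappa$ changes the right side by at most $2kNmD\kappa=o(N)$, since $0\le\pi\ln(1+\kappa/\pi)\le\kappa$.

We now combine (8) and (10)–(12). The terms $S\ln\Delta$ and $(k-1)DN$ cancel, and the identity in (9) absorbs $kS\ln m$. The result is
$$\Psi+\sum_F\Phi'_F\le DN\bar\theta+(O(\delta)+o(1))N,\tag{13}$$
where
$$\Phi'_F=H(\chi(F))-H(\xi(F)\mid W)-\sum_v\sum_{b\in\{0,1\}}E\big[\pi_F(v,b)\ln(m\pi_F(v,b))\big].$$

*From $\Phi'_F$ to $\Phi_F$.* Expanding the relative entropy gives
$$E\,\Phi_F=H(\chi(F))-H(\xi(F)\mid W)-\sum_v\sum_{b\in\{0,1,*\}}E\left[\pi_F(v,b)\ln\frac{\pi_F(v,b)}{\pi_F(v)}\right],$$
and so
$$E\,\Phi_F-\Phi'_F=\sum_vE\big[\pi_F(v)\ln(m\pi_F(v))\big]+\sum_vE\big[-\pi_F(v,*)\ln(m\pi_F(v,*))\big].\tag{14}$$

Consider the first sum, and write $\pi=\pi_F(v)$, so that $E\pi=1/m$. The mutual information between $W$ and the event that $F$ is open to $v$ equals
$$E[\pi\ln(m\pi)]+E\left[(1-\pi)\ln\frac{1-\pi}{1-1/m}\right].$$
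The second term is at least $E[1/m-\pi]=0$. Thus $E[\pi\ln(m\pi)]\le\mathbf I(\chi(F);W)$. The colors are independent, so $\sum_F\mathbf I(\chi(F);W)\le H(W)$. By (8), the first sum in (14) contributes at most $mDH(W)=o(N)$ over all flats.

For the second sum, (9) shows that the average of $E[m\pi_F(v,*)]$ over all pairs $(F,v)$ is $1-S/(DN)\le2\delta$. By concavity of $-y\ln y$, this sum contributes at most $kDN\cdot2\delta\ln(1/(2\delta))$ over all flats.

The total error in (13) and (14) is $(O(\delta\ln(1/\delta))+o(1))N$. It is at most $N/k$ when $\delta$ is small and $n_0$ is large. □

## 6 Estimating the Optimum

For a flat $F$, a variable $u$ and a label $a$, let $q_F(u,a)$ be the conditional probability, given $W$, of the following event: the variable in $\chi(F)$ is $u$, and some configuration with label $a$ has status $1$ at $F$.

Call $a$ *heavy* for $(F,u)$ if $q_F(u,a)>\varepsilon\sum_{a'}q_F(u,a')$, and *light* otherwise. Each pair $(F,u)$ has at most $1/\varepsilon$ heavy labels. Let $q_F$ be the sum of $q_F(u,a)$ over all $u$ and all labels $a$ that are light for $(F,u)$.

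The first lemma shows that light labels cost entropy.

**Lemma 8** $\Phi_F\ge(1-\varepsilon)q_F^2/2$.

**Proof.** Fix $W$. Let $Y_a$ indicate that some configuration with label $a$ has status $1$. Under $Q_F$ the $Y_a$ are independent given $u$, because $Y_a$ depends only on $c_a$ and on the statuses of the configurations with label $a$. Under $P_F$ at most one $Y_a$ equals $1$.

Fix $u$ with $P_F(u)>0$. Write $p_a=q_F(u,a)/P_F(u)$ and $p=\sum_ap_a$. The relative entropy of a law with respect to any product law is at least the sum of its marginal entropies minus its joint entropy. For the vector $(Y_a)$ under $P_F$, given $u$, this difference is
$$(1-p)\ln(1-p)-\sum_a(1-p_a)\ln(1-p_a)=\sum_{j\ge2}\frac{p^j-\sum_ap_a^j}{j(j-1)}.$$
All terms of the series are nonnegative, and the first one is
$$\frac12\sum_ap_a(p-p_a)\ge\frac{1-\varepsilon}2\Big(\sum_{a\text{ light}}p_a\Big)^2.$$
By the chain rule and the data processing inequality, $\Phi_F$ is at least the $P_F$-average of this bound over $u$. Jensen's inequality completes the proof. □

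The second lemma shows that in a no-instance few configurations have many heavy labels. For $v=(c,\alpha)$, call the pair $(z,v)$ *special* if, for at least $\varepsilon k$ directions $T$, the label $\alpha_{i(T)}$ is heavy for $(F_T(z),u_{i(T)}(c))$. This property is determined by $W$.

**Lemma 9** *In a no-instance, for every $W$ and $z$, at most a fraction $2^{1-K}$ of the configurations $v$ make $(z,v)$ special.*

**Proof.** Assign labels to the variables independently. With probability $1/2$, a variable $u\in U_i$ gets a uniform label. Otherwise we choose a uniform direction $T$ with $i(T)=i$, and draw the label so that each heavy label for $(F_T(z),u)$ has probability at least $\varepsilon$.

Let $(z,v)$ be special, with $v=(c,\alpha)$. Let $f_i$ be the fraction of the directions $T$ of position $i$ for which $\alpha_i$ is heavy for $(F_T(z),u_i(c))$. A position has at most $2k/K$ directions, so $\sum_if_i\ge\varepsilon K/2$. The variables of $c$ receive the values $\alpha$ with probability at least
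$$\prod_{i=1}^K\frac{1+\varepsilon Rf_i}{2R}\ge\frac{(\varepsilon R)^{\sum_if_i}}{(2R)^K}\ge\frac{2^K}{R^K}.$$
Here we used $1+tf\ge(1+t)^f$ for $t\ge0$ and $0\le f\le1$, and then the choice of $R$.

The sum of these probabilities over all configurations is the expected number of satisfied constraints, which is at most $2mDR^{-K}$. So at most $2^{1-K}mD$ configurations are special for $z$. □

**Lemma 10** *In a no-instance, $E|I|\le(2+8\varepsilon)NL/k$, provided $k$ is large in terms of $\varepsilon$.*

**Proof.** Apply Lemma 7 with $\theta=e^{K/2}$ on the special pairs and $\theta=1/(kD)$ on the others. By Lemma 9, and since $K\ge L^2$ and $D\le R^2K$,
$$D\bar\theta\le1/k+2D(\sqrt e/2)^K\le2/k.$$

Among the pairs $(z,v)$ with $z\in I_v$, let $\gamma_1N$ be the expected number of non-special ones and $\gamma_2N$ the expected number of special ones. A non-special pair has a light label at more than $(1-\varepsilon)k$ of its flats. Hence $\sum_FE\,q_F\ge(1-\varepsilon)k\gamma_1N$. There are $kN$ flats, so Lemma 8 and Jensen's inequality give
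$$\sum_FE\,\Phi_F\ge(1-\varepsilon)^3kN\gamma_1^2/2.$$
Lemma 7 now reads
$$\frac{(1-\varepsilon)^3}2k\gamma_1^2+\frac K2\gamma_2\le\gamma_1\ln(kD)+\frac3k.\tag{15}$$

As $k\to\infty$ we have $\ln(kD)=(1+o(1))L$. So (15) gives $\gamma_1\le(2(1-\varepsilon)^{-3}+o(1))L/k$. For large $k$ the right side of (15) is then at most $3L^2/k$, and therefore $\gamma_2\le6/k$. The lemma follows because $2(1-\varepsilon)^{-3}<2+8\varepsilon$. □

**Proof of Theorem 2.** We prove both items with $12\varepsilon$ in place of $\varepsilon$.

For item 1, take one variable in each position and one constraint for each coset of $C$. This instance has value $DR^{-K}$, so it is a no-instance. The vector
$$x_z=\frac1D\,|\{v:z\in X_v\}|$$
is feasible for the relaxation, because each flat is open to $D$ configurations. By (6), $E\,LP\ge(1-2\delta)N$. Together with Lemma 10 this gives $E[OPT-(2+12\varepsilon)(L/k)LP]<0$. Some outcome is therefore the required instance.

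For item 2, consider a yes-instance and an assignment $\psi$ that satisfies at least $(1-\varepsilon)m$ constraints. Each satisfied constraint $c$ gives a configuration $v_c$ that agrees with $\psi$. If a flat of color $(u,(c_a))$ is open to $v_c$, then the label of $v_c$ there is $\psi(u)$, and so $c=c_{\psi(u)}$. Thus no flat is open to two of these configurations. The sets $X_{v_c}$ are disjoint, and their union is a packing. By (6),
$$E\,OPT\ge(1-\varepsilon)(1-2\delta)N.$$

Suppose that an algorithm has performance guarantee $(2+12\varepsilon)L/k$, and run it on the output of the reduction. For small $\delta$, the expected weight it finds is at least $(2+8.5\varepsilon)NL/k$ on a yes-instance. By Lemma 10 it is at most $(2+8\varepsilon)NL/k$ on a no-instance. The weight always lies in $[0,N]$, and $\varepsilon$ and $k$ are fixed. So a constant number of independent repetitions distinguishes the two cases with probability at least $2/3$. By Theorem 3 this implies $NP\subseteq BPP$. □

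## 7 Conclusion

For the planar problem with many indices, iterated contention resolution comes within a factor $2+o(1)$ of the integrality gap. Unless $NP\subseteq BPP$, it comes within the same factor of every polynomial time algorithm. We have not closed this factor. A similar factor is open for independent sets in graphs with small codegrees [5]. The exact gap for $d=3$ also remains open, as does the order of the gap for $s$ between $d/2$ and the axial case.

## A Proofs of Lemmas 2 and 3

Both proofs follow the corresponding steps in [5], with masses in place of cardinalities.

**Proof of Lemma 2.** Condition on $z$ being sampled. By Lemma 1, another point within distance $j_0$ is sampled with probability at most $1/L$. The mass of $B(z)\setminus\{z\}$ has mean at most $k$ and variance at most $kb_0$. Since $b_0=k^{o(1)}$, Chebyshev's inequality shows that $p(B(z))>A_0$ with probability $o(1)$.

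Now let $y$ be at distance greater than $j_0$ from $z$. Put $\mu_y=x(B(y)\cap B(z))/b_0$ and $h=\lceil\eta k/(2b_0)\rceil$, so that $\mu_y\le h/10$. If the pair $y,z$ violates (4), then $y$ is sampled, and so are at least $h$ points of $B(y)\cap B(z)$ other than $y$ and $z$. This has probability at most
$$x_y(e\mu_y/h)^h\le x_y\mu_y2^{-h}.$$
Finally,
$$\sum_yx_y\mu_y\le\sum_{g\in B(z)}x_g\,x(B(g))\le k^2,$$
and $k^22^{-h}=o(1)$ because $h=k^{1-o(1)}$. □

**Proof of Lemma 3.** Consider phase $j$. We treat two cases together:

- $Y=\{z\}$, $S=B(z)$ and $A=A_j$;
- $Y=\{y,z\}$ for a live $y\ne z$, $S=B(y)\cap B(z)$ and $A=\eta A_j$.

In both cases $p(S)\le A$ and $A\ge\eta k$. We claim that
$$Pr\big(p'(S)>(1+L^{-3})A\ \big|\ \text{all points of }Y\text{ survive}\big)\le e^{1-L^2/2}.\tag{16}$$

The conditioning says that no point of $B(Y)=\bigcup_{y'\in Y}B(y')$ is activated. The other activations remain independent. By (4), each live $g\notin Y$ has conditional mean
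$$E\,p'_g=p_ge^{\lambda p(B(g)\cap B(Y))}\le p_ge^{4\eta/L}.$$
Masses at most double in a phase, so by (5) the points of $Y$ contribute at most $4\eta^2k\le4\eta A$. The conditional mean of $p'(S)$ is therefore at most $(1+L^{-3}/2)A$.

Expose the remaining activations one at a time, and consider the Doob martingale of $p'(S)$. A live point $h$ is activated with probability at most $\lambda p_h$. Its activation can only decrease $p'(S)$, and by at most $c_h=2p(S\cap B(h))\le2A$. So the corresponding increment is at most $\lambda p_hc_h\le A\sqrt\eta$, and its conditional variance is at most $\lambda p_hc_h^2$. By (4) and (5),
$$\sum_h\lambda p_hc_h^2=4\lambda\sum_{g,g'\in S}p_gp_{g'}\,p(B(g)\cap B(g'))\le4\lambda\big(2\eta kA^2+2\eta^2k^2A\big)\le\frac{16\eta A^2}L\le\eta A^2.$$

Put $t=1/(A\sqrt\eta)$. The inequality $e^r\le1+r+r^2$, valid for $r\le1$, gives $E\exp(t(p'(S)-E\,p'(S)))\le e$. Since $tA/(2L^3)=L^2/2$, Markov's inequality proves (16).

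Live points have mass at least $1$. So at most $(2k)^2$ live points $y$ have a live point in $B(y)\cap B(z)$, and no other $y$ can cause a violation. By a union bound, $z$ is removed with probability at most $(1+4k^2)e^{1-L^2/2}\le1/k$. □

## B Proof of Lemma 4

Let $f(t)=(1+(k-1)t)^{-1/(k-1)}$, so that $f'=-f^k$. Choose $\tau$ with $f(\tau)\le\delta/2$. In this proof $o(1)$ refers to $\delta'\to0$, which forces $\Delta\to\infty$. Let $t_e$ be the clock of the edge $e$.

We first recall Spencer's branching argument [21], which shows that
$$Pr(e\in X\mid t_e=t)=f(t)^k+o(1)\tag{17}$$
uniformly in $e$ and $t\le\tau$.

A vertex $a$ is covered before time $t$ exactly when some edge $e'\ni a$ with $t_{e'}<t$ finds its other $k-1$ vertices uncovered at time $t_{e'}$. Apply this rule recursively, starting from the $k$ vertices of $e$. After a bounded number of steps, all but $o(\Delta)$ edges through the next vertex avoid the other vertices seen so far. With probability $1-o(1)$, none of the exceptional edges rings early enough to matter, and the new edges that do ring meet only at the current vertex. Their clocks form a Poisson process of rate $1$, up to $o(1)$ in total variation.

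The exploration can therefore be coupled, for any bounded number of steps, with a Poisson branching tree. Times decrease along its branches, so its expected number of edges is at most $\sum_j(k\tau)^j/j!=e^{k\tau}$. Hence the whole exploration agrees with the tree with probability $1-o(1)$. In the tree, the probability $g(t)$ that a vertex is uncovered at time $t$ satisfies $g(t)=\exp(-\int_0^tg^{k-1})$. So $g=f$, which proves (17).

The hypergraph has $(1+o(1))M\Delta$ edges, and each clock has density $(1+o(1))/\Delta$ on $[0,\tau]$. By (17),
$$E|X|=(1-f(\tau)+o(1))M,$$
$$E\sum_{e\in X}\ln\big(f(t_e)^k\big)=\left(\int_{f(\tau)}^1k\ln y\,dy+o(1)\right)M\ge-(k+o(1))M.$$

It remains to bound the entropy. At any time, each edge disjoint from the current matching is accepted at rate $1/\Delta$. Let $\Lambda$ be the integral over $[0,\tau]$ of the total acceptance rate. Then $E\Lambda=E|X|$, and the joint density of $X$ and the times $(t_e)_{e\in X}$ is $\Delta^{-|X|}e^{-\Lambda}$.

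Let $P(X)$ be the probability of the matching $X$. The conditional density of the times given $X$ is $\Delta^{-|X|}e^{-\Lambda}/P(X)$. The function $\prod_{e\in X}f(t_e)^k$ has integral at most $1$. So Jensen's inequality gives
$$E\ln\left(P(X)\,\Delta^{|X|}e^{\Lambda}\prod_{e\in X}f(t_e)^k\right)\le0.$$
Consequently
$$H(X)\ge E|X|(\ln\Delta+1)-(k+o(1))M\ge E|X|\ln\Delta-(k-1+f(\tau)+o(1))M.$$
Both assertions of the lemma follow when $\delta'$ is small. □

## C Proof of Lemma 6

Give each vertex $a$ of the first part an independent uniform number $t_a\in[0,1]$, independently of $Y$. Reveal the edges $Y(a)\in Y$ that cover these vertices in decreasing order of $t_a$. Let $Z_a$ be the total weight of the edges through $a$ that avoid all previously revealed edges.

Given the order and the past, $Y(a)$ is one of these edges. Compare its conditional law with the law proportional to $\omega$ on them. The chain rule and the nonnegativity of relative entropy [4] give
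$$H(Y)+E\sum_{e\in Y}\ln\omega(e)\le\sum_aE\ln Z_a.$$

Fix $Y$. Call an edge *bad* if it shares at least two vertices with some edge of $Y$. Let $\omega_a$ be the weight of all edges through $a$, and let $\beta_a$ be the weight of the bad ones. Then $\sum_a\omega_a=\omega(\mathcal G)$ and $\sum_a\beta_a\le M'k^2\Gamma$.

An edge through $a$ that is not bad meets $k-1$ distinct edges of $Y$ other than $Y(a)$. Given $t_a$, it counts towards $Z_a$ with probability $t_a^{k-1}$. Thus
$$E[Z_a\mid Y,t_a]\le t_a^{k-1}\omega_a+\beta_a\le(t_a^{k-1}+\zeta)(\omega_a+\beta_a/\zeta).$$
By Jensen's inequality,
$$E[\ln Z_a\mid Y]\le\int_0^1\ln(t^{k-1}+\zeta)\,dt+\ln(\omega_a+\beta_a/\zeta).$$
Summing over the $M'$ vertices $a$ and using the concavity of the logarithm once more proves the lemma. □
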